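\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\CPi}{\mathcal{C}(\Pi)}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\areg}{\text{avg-regret}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Contextual bandits with concave rewards in any norm,\\ and an extension to infinitely many knapsacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study contextual bandits in which each action yields a vector, and the agent maximizes a concave function of the average vector while competing with mixtures of an arbitrary set of policies. Agrawal, Devanur and Li introduced this problem for objectives that are Lipschitz in an arbitrary norm. In their regret bound, a factor depending on the norm multiplies the cost of exploration. We determine the true dependence on the norm up to logarithmic factors. For every norm and every bounded set of outcomes, the minimax regret is the \emph{sum} of the regret of the scalar problem and the regret of the problem with a single action, which is the error in the law of large numbers. This holds even for norms in which online learning is impossible, so that the primal-dual method gives nothing. Our algorithm is a black-box reduction to scalar contextual bandits, and it is oracle-efficient when unlabeled contexts are available. We extend it to infinitely many knapsack constraints: for a family of VC dimension $D$ and budgets linear in $T$, the regret is $\tilde O(\sqrt{(K\ln|\Pi|+D)T})$.
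\end{abstract}

\section{Introduction}

In a \emph{contextual bandit} problem, an agent repeatedly sees a context, picks one of $K$ actions, and observes the result of that action alone. With scalar rewards and a finite set $\Pi$ of competing policies, the average regret after $T$ rounds is $O(\sqrt{K\ln|\Pi|/T})$ \cite{Exp4,ILTCB}. In many applications the result is a vector, and what matters is a function of the total. An advertising campaign may need an audience that resembles a target population on every segment. A dispatcher may need to keep the load on every region below its capacity. When the segments or regions are all the halfspaces or balls of a feature space, the vector has infinitely many coordinates.

Global constraints and objectives were studied without contexts in \cite{BwK,AD14}, and with an arbitrary policy set in \cite{RCB}. Agrawal, Devanur and Li \cite{ADL} gave an oracle-efficient algorithm for contextual bandits with knapsacks (CBwK), and introduced contextual bandits with concave rewards (CBwR). For outcomes in $[0,1]^d$ and an objective that is $1$-Lipschitz in a norm $\|\cdot\|$, their bound on the average regret, with probability $1-\delta$, is
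\[
O\Big(\tfrac{\|\mathbf 1_d\|}{\sqrt T}\big(\sqrt{K\ln(T|\Pi|/\delta)}+\sqrt{\ln(d/\delta)}\big)\Big).
\]
We ask what the correct dependence on the norm is, and whether it must multiply the cost of exploration.

Two special cases give lower bounds. With a linear objective, the problem is a scalar contextual bandit. With a single action there is nothing to learn, but the average of $T$ outcomes still deviates from its mean. Write $\kappa_T$ for the worst-case expected norm of this deviation. For example, if the coordinates are indicators of sets from a family of VC dimension $D$ and the norm is $\ell_\infty$, then $\kappa_T=O(\sqrt{D/T})$.

Neither of the two standard methods attains the sum of these lower bounds in general. The method of \cite{ADL} estimates the mean outcome of every near-optimal policy. If all $K$ actions are near-optimal, one of them is played at most $T/K$ times, so in the example its estimate has error of order $\sqrt{KD/T}$. The primal-dual method \cite{AD15,ISSS} pays the scalar regret plus the regret of \emph{online} linear optimization over the dual ball; see \cite{Do} for a Frank--Wolfe counterpart. This does give the sum for the cube in $\ell_\infty^d$ and for the Euclidean ball. But online regret is governed by martingales and not by independent sums \cite{SST}, and it is linear already for thresholds on a line. Smoothed online learning with an unknown base measure \cite{Blanchard} applies with smoothness $1/K$, and gives $\sqrt{KD/T}$ again.

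\paragraph{Main Contributions.}
We show that the sum is attainable, up to logarithmic factors, in every norm. Our algorithm has expected average regret
\[
O\Big(\sqrt{K\ln|\Pi|/T}+\kappa_T\ln^2(KT)\Big).
\]
For VC families this is $\tilde O(\sqrt{(K\ln|\Pi|+D)/T})$, with no product of $K$ and $D$. For outcomes in the unit ball of a Banach space of Rademacher type $p$, the second term is $\tilde O(T^{1/p-1})$. This covers James's nonreflexive space of type $2$ \cite{James}, which has no nontrivial martingale type.

The algorithm touches $\Pi$ only through a scalar contextual bandit learner. Using the learner of Banihashem and Hajiaghayi \cite{BH} makes it oracle-efficient, given unlabeled contexts. We also obtain a bound for CBwK in which the VC dimension of the resources replaces $\ln d$ and is not multiplied by $K$.

The closest additive results that we know are for multi-distribution learning \cite{HJZ}. Zhang et al.\ \cite{Zhang} and, up to a subpolynomial factor, Peng \cite{Peng} showed that $\tilde O((K+D)/\epsilon^2)$ samples suffice to learn a VC class on $K$ distributions. In our terms, that problem has no contexts, and samples are counted but incur no regret. Exploring first and then committing turns such a bound into a rate of only $T^{-1/3}$. Like \cite{Zhang}, we pair a no-regret player with an approximate best response, and rely on the no-regret player moving little. They prove that Hedge has this property and keep a reusable sample for each distribution. Here the distributions are indexed by the policies, and a context may never recur. We therefore \emph{force} the movement to be small, and estimate only differences of policies, each from fresh samples.

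\paragraph{Organization.}
Section~\ref{sec:prelim} defines the problem and states the results. Section~\ref{sec:alg} gives the algorithm, Section~\ref{sec:analysis} its analysis, and Section~\ref{sec:cbwk} the extension to knapsacks. The appendices contain two concentration inequalities, the oracle implementation and the lower bound.

\section{Preliminaries and Main Results}\label{sec:prelim}

\paragraph{CBwR.}
Let $(\cE,\|\cdot\|)$ be a separable Banach space, for instance $\mathbb R^d$ with any norm. Let $\cU\subset\cE$ be a known bounded Borel set of outcomes. By scaling and translating, we take $\cU$ to have diameter $1$ and to contain $0$. The objective is a known concave $1$-Lipschitz function $f:\cE\to\mathbb R$.\footnote{A function given only on the convex hull of $\cU$ extends by $v\mapsto\sup_u\{f(u)-\|v-u\|\}$. For a general Lipschitz constant and diameter, all regret bounds scale by their product.}

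There are $K\ge2$ actions, a context space $X$, and $T\ge4$ rounds. In round $t$ a sample $\xi_t=(x_t,v_t)\in X\times\cU^K$ is drawn independently from an unknown distribution $\cD$. The agent sees $x_t$, picks $a_t\in[K]$, and sees $v_t(a_t)$.

\paragraph{Policy Set.}
Let $\Pi$ be a finite set of maps from $X$ to $[K]$, and let $\CPi$ be the set of their mixtures. A \emph{randomized policy} $P$ assigns a distribution $P(\cdot|x)$ on $[K]$ to each context. It need not belong to $\CPi$. For a randomized policy or a difference of two, let
\[
V(P):=\E_{(x,v)\sim\cD}\sum_aP(a|x)\,v(a),\qquad \|P\|_1:=\E_x\sum_a|P(a|x)|.
\]
The map $V$ is linear, and $\|V(P)\|\le\|P\|_1$.

\paragraph{Benchmark and Regret.}
As in \cite{ADL}, let $P^*$ maximize $f(V(P))$ over $\CPi$, let $\OPT:=f(V(P^*))$, and let
\[
\areg(T):=\OPT-f\Big(\frac1T\sum_{t=1}^Tv_t(a_t)\Big).
\]
We also write $\Reg(P):=\OPT-f(V(P))$. This is a convex function of $P$, and it is $1$-Lipschitz in $\|\cdot\|_1$. The norm enters our results only through
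\[
\kappa_T:=\sup_\nu\ \E_{u_1,\dots,u_T\sim\nu}\Big\|\frac1T\sum_{t=1}^Tu_t-\E u_1\Big\|,
\]
where $\nu$ ranges over distributions on $\cU$ and the $u_t$ are independent. Uniform distributions on two points show that $\kappa_T\ge1/\sqrt{12T}$.

\paragraph{Scalar Learner and AMO.}
Our reduction calls a learner for the following game. In round $s$ the learner announces a randomized policy $Q_s$. An adversary, who knows $Q_s$ and the past, picks a reward function $g_s(\xi,a)\in[-1,1]$. A fresh $\xi_s\sim\cD$ is drawn. The learner sees $x_s$, plays $a_s\sim Q_s(\cdot|x_s)$, and sees $g_s(\xi_s,a_s)$.

\begin{definition}\label{def:learner}
A scalar learner has \emph{regret} $\rho\ge0$ if for every adversary, every $N\le T$ and every $\pi\in\Pi$,
\begin{equation}\label{eq:learner}
\E\sum_{s=1}^N\Big(g_s(\xi_s,\pi(x_s))-\sum_aQ_s(a|x_s)\,g_s(\xi_s,a)\Big)\le\rho .
\end{equation}
It is \emph{proper} if $Q_s\in\CPi$ always.
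\end{definition}

Exp4 without uniform mixing is proper and has regret $2\sqrt{2KT\ln|\Pi|}$; see \cite{Exp4} and \cite[Theorem 4.2]{BCB}. An \emph{arg max oracle} (AMO) takes a list of contexts with reward vectors and returns a policy in $\Pi$ of largest total reward.

\paragraph{Main Results.}
All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ below are universal.

\begin{theorem}\label{thm:main}
Given a scalar learner with regret $\rho$, Algorithm~\ref{alg:main} has expected average regret at most $33\rho/T+O(\kappa_T\ln^2(KT))$. In particular, with Exp4,
\[
\E[\areg(T)]=O\Big(\sqrt{K\ln|\Pi|/T}+\kappa_T\ln^2(KT)\Big).
\]
\end{theorem}

Both terms are necessary, whatever the norm and the outcome set.

\begin{theorem}\label{thm:lower}
Fix $\cE$ and $\cU$, and let $N\ge K$ and $T\ge K\ln N$. There is a policy set of size at most $N$ for which
\[
\sup_f\ \inf_{\text{algorithm}}\ \sup_{\cD}\ \E[\areg(T)]=\Omega\Big(\sqrt{\frac{K\ln N}{T\ln K}}+\kappa_T\Big).
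\]
\end{theorem}

\begin{theorem}\label{thm:oracle}
Suppose the agent can draw unlabeled contexts from $\cD$. Then expected average regret
\[
O\Big(\sqrt{K\ln(2|\Pi|)/T}\,\ln(KT)+\kappa_T\ln^2(KT)\Big)
\]
is attainable with $\mathrm{poly}(T,K,\ln|\Pi|)$ AMO calls, unlabeled contexts and real arithmetic operations, and at most $T$ supergradient queries to $f$. Each query is at a linear combination of observed outcomes.
\end{theorem}

Our bounds hold in expectation, whereas those of \cite{ADL} hold with high probability and need no unlabeled contexts. We do not know how much of the factor $\ln^2(KT)$ is necessary.

\section{Algorithm for the CBwR problem}\label{sec:alg}

Suppose we knew $V(P_i)$ for the current policy $P_i$. We could then take a supergradient $\theta_i$ of $f$ at that point and give the scalar learner the reward $\ip{\theta_i}{v}$. No other policy would need a vector estimate, and no online learning in the dual space would be needed. The obstacle is that estimating $V(P_i)$ to accuracy $\kappa_T$ takes about $T$ rounds, and $P_i$ keeps changing.

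We get around this in three steps. First, we write the current policy as a telescoping sum of differences between averages of past policies over dyadic blocks. A difference between nearby policies is cheap to estimate. Second, we use an update rule whose regret bound has \emph{negative} terms that pay for the sizes of these differences. Third, since this rule acts on each context separately and ignores $\Pi$, we tie it to the scalar learner by an $\ell_1$ penalty.

The first step is multilevel Monte Carlo \cite{Giles} along a binary tree, as used for gradients in \cite{AFKT}. The second is related to mixing past posteriors \cite{BW}, and to the use of negative regret terms in \cite{Corral}.

\paragraph{Parameters.}
The algorithm and its analysis use only that $\cU$ lies in the unit ball, and a number $\kappa\ge\max\{\kappa_T,T^{-1/2}\}$. For Theorems~\ref{thm:main} and~\ref{thm:oracle} take $\kappa=4\kappa_T$. Let $J$ be the largest integer with $2J2^J\le T$, and set
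\[
n:=2^J,\qquad \tau:=10\kappa\sqrt T,\qquad \eta:=\frac1\tau\sqrt{\frac{\ln K}{n}},\qquad \gamma_j:=\frac{2^{-j}}8 .
\]
Then $T/8\le Jn\le T/2$. We may assume $\ln K\le n$, since otherwise $T=O(\ln^2(KT))$ and our bounds are trivial. Thus $\tau\ge10$ and $\eta\le1/10$.

\paragraph{Anchors.}
The algorithm runs in stages $i=1,\dots,n$ and holds a randomized policy $P_i$ in stage $i$. For each \emph{level} $j\in\{0,\dots,J-1\}$, split the stages into consecutive \emph{blocks} of length $2^j$. The \emph{anchor} $A_i^j$ is the average of the policies $P_{i'}$ over the level-$j$ block that precedes the block containing $i$. In the first block, that is for $i\le2^j$, it is the uniform policy. For each level with $2^j<i$, define
\[
(\Delta_i^j,\,M_i^j):=
\begin{cases}
\big(A_i^j-A_i^{j+1},\ \tfrac12(A_i^j+A_i^{j+1})\big)&\text{if }2^{j+1}<i,\\[2pt]
\big(A_i^j,\ A_i^j\big)&\text{if }2^j<i\le2^{j+1}.
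\end{cases}
\]
This pair is constant on each level-$j$ block, and for $i\ge2$,
\begin{equation}\label{eq:telescope}
\sum_{j:\,2^j<i}\Delta_i^j=A_i^0=P_{i-1}.
\end{equation}
At the start of a block, the algorithm plays $M_i^j$ in order to estimate $V(\Delta_i^j)$.

\begin{algorithm}[ht]
\caption{Reduction from CBwR to scalar contextual bandits}\label{alg:main}
\begin{algorithmic}[1]
\STATE Let $P_1$ be the uniform policy.
\FOR{stage $i=1,\dots,n$}
\FOR{each level $j$ such that $i-1$ is a positive multiple of $2^j$}
\STATE (\emph{Measurement rounds}) Play $M_i^j$ for $2^j$ rounds. Summing over these rounds, set
\[
\hat\Delta^j:=2^{-j}\sum_tw_t\,v_t(a_t),\qquad w_t:=\Delta_i^j(a_t|x_t)\big/M_i^j(a_t|x_t).
\]
\ENDFOR
\STATE Let $\hat V_i:=\sum_{j:\,2^j<i}\hat\Delta^j$, and let $\theta_i$ be a supergradient of $f$ at $\hat V_i$.
\FOR{$s=1,\dots,J$}
\STATE Get the scalar learner's policy $Q_{i,s}$. Define $b_{i,s}(x,a):=\operatorname{sign}\big(P_i(a|x)-Q_{i,s}(a|x)\big)$.
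\STATE (\emph{Learning round}) Let the learner play one round $t$. Give it the reward
\[
\tfrac13\big(\ip{\theta_i}{v_t(a_t)}+2\,b_{i,s}(x_t,a_t)\big).
\]
\ENDFOR
\STATE With $b_i:=\frac1J\sum_sb_{i,s}$, define for every context $x$
\begin{equation}\label{eq:update}
P_{i+1}(a|x)\ \propto\ P_i(a|x)\,e^{-\eta b_i(x,a)}\prod_{j=0}^{J-1}\Big(\frac{A_i^j(a|x)}{P_i(a|x)}\Big)^{\gamma_j}.
\end{equation}
\ENDFOR
\STATE (\emph{Final rounds}) Play $\frac1n\sum_{i=1}^nP_i$ until round $T$.
\end{algorithmic}
\end{algorithm}

There are $Jn$ learning rounds and at most $Jn$ measurement rounds, so the stages fit in the horizon. Each $\theta_i$ has dual norm at most $1$, so the learner's rewards lie in $[-1,1]$. All the policies $P_i$, $A_i^j$ and $M_i^j$ have full support.

\subsection{Computational complexity}\label{sec:comp}

The policies $P_i$ are never tabulated. When a context $x$ arrives, we evaluate each announced policy $Q_{i,s}$ at $x$ and replay \eqref{eq:update} for that context alone. This takes at most $T$ evaluations and $O(KT)$ further operations, counting exponentials and logarithms as single operations. The space $\cE$ is accessed only to compute $\theta_i$ and to evaluate it on outcomes. If $f$ is the minimum of a family of coordinates, computing $\theta_i$ is one weighted empirical risk minimization. Appendix~\ref{app:oracle} supplies an AMO-based scalar learner and proves Theorem~\ref{thm:oracle}.

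\section{Regret Analysis}\label{sec:analysis}

This section proves Theorem~\ref{thm:main}. The norm is used only through the next two lemmas, which are proved in Appendix~\ref{app:conc}. Throughout, $\sigma_1,\sigma_2,\dots$ are independent uniform signs, and $\tilde P_t(\cdot|x)$ is the law of $a_t$ given the past and $x_t=x$.

\begin{lemma}\label{lem:type}
For $m\le T$, $u_1,\dots,u_m\in\cU$ and $w\in\mathbb R^m$, we have $\E\|\sum_k\sigma_kw_ku_k\|\le\tau\|w\|_2$.
\end{lemma}

\begin{lemma}\label{lem:mart}
For any algorithm, the sums $\Xi_t:=\sum_{s\le t}\big(v_s(a_s)-V(\tilde P_s)\big)$ satisfy
$\E\max_{t\le T}\|\Xi_t\|=O(T\kappa\ln^2(KT))$.
\end{lemma}

We measure movement in the Hellinger metric
\[
H(P,P'):=\Big(\E_x\sum_a\big(\sqrt{P(a|x)}-\sqrt{P'(a|x)}\big)^2\Big)^{1/2},
\]
and write $y_{ij}:=2^{-j/2}H(P_i,A_i^j)$. The plan is to show that the estimation error is linear in the $y_{ij}$, while the update \eqref{eq:update} gains an amount quadratic in them.

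\begin{lemma}[Estimation]\label{lem:est}
For every stage $i$,
\[
\E\|\hat V_i-V(P_i)\|\le\frac{3\tau}{\sqrt i}+10\tau\sum_{j=0}^{J-1}\E\,y_{ij}.
\]
\end{lemma}

\begin{proof}
Since $\hat V_1=0$, the case $i=1$ is clear. Let $i\ge2$ and $2^j<i$. Condition on the history just before the rounds that produced the current $\hat\Delta^j$. This fixes $\Delta_i^j$ and $M_i^j$, and the $2^j$ terms $w_tv_t(a_t)$ are then i.i.d.\ with mean $V(\Delta_i^j)$. By symmetrization, Lemma~\ref{lem:type} and Jensen's inequality, under this conditioning
\[
\E\|\hat\Delta^j-V(\Delta_i^j)\|\le2^{1-j}\,\E\Big\|\sum_t\sigma_tw_tv_t(a_t)\Big\|\le2\tau\,2^{-j/2}\sqrt{\E w_t^2}.
\]
For the one level with $2^j<i\le2^{j+1}$ we have $w_t=1$, and the bound is at most $3\tau/\sqrt i$. For the other levels, the inequality $(p-q)^2\le2(p+q)(\sqrt p-\sqrt q)^2$ gives
\[
\E w_t^2=\E_x\sum_a\frac{\Delta_i^j(a|x)^2}{M_i^j(a|x)}\le4H(A_i^j,A_i^{j+1})^2 .
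\]
Now remove the conditioning, and then apply the triangle inequality through $P_i$:
\[
\E\|\hat\Delta^j-V(\Delta_i^j)\|\le4\tau\,2^{-j/2}\,\E H(A_i^j,A_i^{j+1})\le4\tau\,\E\big[y_{ij}+\sqrt2\,y_{i,j+1}\big].
\]
By \eqref{eq:telescope}, the only other error is $\|V(P_i)-V(A_i^0)\|\le\|P_i-A_i^0\|_1\le2y_{i0}$, where the last step is Cauchy--Schwarz. Each $y_{ij}$ has total coefficient at most $\max\{4\tau+2,\ 4(1+\sqrt2)\tau\}\le10\tau$.
\end{proof}

For a function $b(x,a)$, write $[b,P]:=\E_x\sum_ab(x,a)P(a|x)$.

\begin{lemma}[Damping]\label{lem:damp}
On every run, for every $m\le n$,
\[
\sum_{i=1}^m[b_i,P_i-P^*]\le\frac{2J\ln K}{\eta}+2\eta n-\frac1{8\eta}\sum_{i=1}^m\sum_{j=0}^{J-1}y_{ij}^2 .
\]
\end{lemma}

\begin{proof}
Fix a context and drop it from the notation. Let $W_i$ be the sum over $a$ of the right side of \eqref{eq:update}. Since $\frac12+\sum_j2\gamma_j\le1$, the weighted AM--GM inequality, with the remaining weight on the number $1$, gives
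\[
e^{-\eta b_i(a)}\prod_j\Big(\frac{A_i^j(a)}{P_i(a)}\Big)^{\gamma_j}
\le1+\frac12\big(e^{-2\eta b_i(a)}-1\big)+\sum_j2\gamma_j\bigg(\sqrt{\frac{A_i^j(a)}{P_i(a)}}-1\bigg).
\]
Average over $a\sim P_i$. Using $e^z\le1+z+z^2$ for $|z|\le1$, and $\ln W_i\le W_i-1$, we get
\begin{equation}\label{eq:norm}
\ln W_i\le-\eta\sum_aP_i(a)b_i(a)+2\eta^2-\sum_j\gamma_j\sum_a\Big(\sqrt{P_i(a)}-\sqrt{A_i^j(a)}\Big)^2 .
\end{equation}

Next we claim that for each action $a$ and level $j$,
\begin{equation}\label{eq:comp}
\sum_{i=1}^m\ln\frac{A_i^j(a)}{P_i(a)}\ge-2^j\ln K .
\end{equation}
Let $\alpha_k$ be the average of $P_i(a)$ over the $k$th block of level $j$, and let $\alpha_0=1/K$. In block $k$ the numerator is $\alpha_{k-1}$. Let block $k'$ contain $m$. By concavity of the logarithm, each block $k<k'$ contributes at least $2^j(\ln\alpha_{k-1}-\ln\alpha_k)$. Since $P_i(a)\le1$ and $\alpha_{k'-1}\le1$, block $k'$ contributes at least $2^j\ln\alpha_{k'-1}$. These bounds sum to $2^j\ln\alpha_0$, which proves \eqref{eq:comp}.

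Unrolling \eqref{eq:update} and applying \eqref{eq:comp},
\[
0\ge\ln P_{m+1}(a)\ge-\Big(1+\frac J8\Big)\ln K-\eta\sum_{i=1}^mb_i(a)-\sum_{i=1}^m\ln W_i .
\]
Substitute \eqref{eq:norm}, divide by $\eta$, and average over the context and over $a\sim P^*$.
\end{proof}

\begin{lemma}\label{lem:stage}
Let $\ell_i:=\frac1J\sum_s\|P_i-Q_{i,s}\|_1$. There is a number $\Gamma=3\rho/J+O(J\tau\sqrt{n\ln K})$ such that for every $m\le n$,
\[
\E\sum_{i=1}^m\big(\Reg(P_i)+\ell_i\big)\le\Gamma .
\]
\end{lemma}

\begin{proof}
Concavity gives $\OPT\le f(\hat V_i)+\ip{\theta_i}{V(P^*)-\hat V_i}$. Since $f$ and $\theta_i$ are $1$-Lipschitz,
\begin{equation}\label{eq:lin}
\Reg(P_i)\le\ip{\theta_i}{V(P^*)-V(P_i)}+2\|\hat V_i-V(P_i)\|.
\end{equation}
The reward function of a learning round is fixed before its sample is drawn, so \eqref{eq:learner} applies. Take $N=Jm$ and average over $\pi\sim P^*$:
\[
\E\sum_{i\le m}\sum_{s\le J}\Big(\ip{\theta_i}{V(P^*)-V(Q_{i,s})}+2[b_{i,s},P^*-Q_{i,s}]\Big)\le3\rho .
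\]
In each summand we have
\begin{align*}
\ip{\theta_i}{V(P^*)-V(Q_{i,s})}&\ge\ip{\theta_i}{V(P^*)-V(P_i)}-\|P_i-Q_{i,s}\|_1,\\
[b_{i,s},P^*-Q_{i,s}]&=\|P_i-Q_{i,s}\|_1-[b_{i,s},P_i-P^*],
\end{align*}
the second by the definition of $b_{i,s}$. Dividing by $J$,
\[
\E\sum_{i\le m}\Big(\ip{\theta_i}{V(P^*)-V(P_i)}+\ell_i\Big)\le\frac{3\rho}J+2\,\E\sum_{i\le m}[b_i,P_i-P^*].
\]
Combine this with \eqref{eq:lin} and Lemmas~\ref{lem:est} and~\ref{lem:damp}. The left side of the lemma is at most
\[
\frac{3\rho}J+12\tau\sqrt n+\frac{4J\ln K}\eta+4\eta n+\E\sum_{i\le m}\sum_j\Big(20\tau y_{ij}-\frac{y_{ij}^2}{4\eta}\Big).
\]
Each term of the double sum is at most $400\eta\tau^2$, and there are at most $nJ$ terms. The choice of $\eta$ gives the claim.
\end{proof}

The policies $P_i$ are not the ones played, so we now account for the actual rounds. The prefix form of Lemma~\ref{lem:stage} is needed here because $\Reg$ can be negative outside $\CPi$.

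\begin{lemma}\label{lem:rounds}
We have $\E\sum_{t=1}^T\Reg(\tilde P_t)\le33\rho+O(T\kappa\ln^2(KT))$. If the scalar learner is proper, the same bound holds for $\Reg^+:=\max\{\Reg,0\}$.
\end{lemma}

\begin{proof}
Let $S(m):=\sum_{i\le m}\Reg(P_i)$, so that $\E S(m)\le\Gamma$ for every $m$.

\emph{Learning rounds.} As $\Reg$ is $1$-Lipschitz, these contribute at most $J\sum_i(\Reg(P_i)+\ell_i)$, which has expectation at most $J\Gamma$.

\emph{Measurement rounds.} Those of level $j$ contribute $\sum_{2^j<i\le n}\Reg(M_i^j)$. We apply convexity to $M_i^j$ and then to the anchors. The stages $2^j<i\le2^{j+1}$ give at most $S(2^j)$. The later stages give at most $\frac12(S(n-2^j)-S(2^j))+\frac12S(n-2^{j+1})$. The sum of these bounds is
\[
\tfrac12\big(S(2^j)+S(n-2^j)+S(n-2^{j+1})\big).
\]
So all levels together contribute at most $\frac32J\Gamma$ in expectation.

\emph{Final rounds.} Their number is deterministic, and each contributes at most $S(n)/n$ by convexity. The expected total is at most $T\Gamma/n\le8J\Gamma$.

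The three parts sum to at most $11J\Gamma$. Since $Jn\le T$ and $J\le\log_2T$, this is $33\rho+O(T\kappa\ln^{3/2}T\sqrt{\ln K})$.

If the learner is proper, then $\Reg(Q_{i,s})\ge0$, so the bound for the learning rounds holds for $\Reg^+$. It also follows that $\Reg(P_i)+\ell_i\ge0$, and hence $\Reg^+(P_i)\le\Reg(P_i)+\ell_i$. The other two bounds therefore hold for the convex function $\Reg^+$ as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $f$ is Lipschitz and concave,
\[
f\Big(\frac1T\sum_tv_t(a_t)\Big)\ge\frac1T\sum_tf(V(\tilde P_t))-\frac{\|\Xi_T\|}T .
\]
Take expectations and apply Lemmas~\ref{lem:mart} and~\ref{lem:rounds}.
\end{proof}

\section{The CBwK problem with infinitely many knapsacks}\label{sec:cbwk}

Now let an action yield a reward $r\in[0,1]$ and a \emph{request} $z$ from a countable set, such as a rational feature vector. The resources form a family $\cF$ of $\{0,1\}$-valued functions, of any cardinality and of VC dimension $D\ge1$. Request $z$ uses $\varphi(z)$ units of resource $\varphi$, and each resource has budget $B\in(0,T]$. Play stops after round $T$, or in the first round in which some budget is exceeded. In the latter case the reward of that round is lost.

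As in \cite{ADL}, some policy consumes nothing. In this section $\OPT$ is the largest expected total reward of a mixture in $\CPi$ that meets every budget in expectation, and the regret is $\OPT$ minus the reward collected.

\begin{theorem}\label{thm:cbwk}
Given a number $Z\ge\max\{1,\OPT/B\}$, there is an algorithm with expected regret
\[
O\Big(Z\big(\sqrt{KT\ln|\Pi|}+\sqrt{DT}\,\ln^2(KT)\big)\Big).
\]
\end{theorem}

The choice $Z=T/B$ is always valid. Unlike \cite{ADL}, we do not estimate $\OPT/B$.

\subsection{Algorithm}

Represent an outcome as $(r,c)$, where $c=(\varphi(z))_{\varphi\in\cF}$, and use the norm $\frac12(|r|+\|c\|_\infty)$. The outcomes lie in the unit ball and span a separable space. For a class of VC dimension $D$, the expected largest deviation of $T$-sample averages from their means is $O(\sqrt{D/T})$ \cite[Theorem 8.3.23]{Vershynin}. So we may take $\kappa=O(\sqrt{D/T})$. We use the penalized reward of \cite{ADL},
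\[
F(r,c):=r-Z\Big(\sup_\varphi c_\varphi-\frac BT\Big)^+,
\]
which is concave and $2Z$-Lipschitz. Run Algorithm~\ref{alg:main} with Exp4 on $f=F/(2Z)$ until play stops.

\subsection{Regret Analysis: Proof of Theorem~\ref{thm:cbwk}}

For the analysis, let the algorithm continue for all $T$ rounds, and set
\[
Y:=2Z\Big(\sum_{t=1}^T\Reg^+(\tilde P_t)+\max_{t\le T}\|\Xi_t\|\Big),
\]
where $\Reg$ refers to the objective $f$. By Lemmas~\ref{lem:mart} and~\ref{lem:rounds}, $\E Y$ obeys the bound in the theorem.

Let $t^*$ be the round in which play stops. The optimal feasible mixture shows that $\max_{P\in\CPi}F(V(P))\ge\OPT/T$. By concavity and the Lipschitz property, $t^*$ times the value of $F$ at the average of the first $t^*$ outcomes is at least $t^*\OPT/T-Y$. That is,
\[
\sum_{t\le t^*}r_t\ \ge\ \frac{t^*}T\,\OPT+Z\Big(\sup_\varphi\sum_{t\le t^*}\varphi(z_t)-\frac{t^*B}T\Big)^+-Y .
\]
If $t^*<T$, some budget is exceeded, and the middle term is at least $ZB(1-t^*/T)\ge\OPT(1-t^*/T)$. If $t^*=T$, this lower bound is trivial. So the right side is at least $\OPT-Y$, and the regret is at most $Y+1$. \qed

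\begin{thebibliography}{99}\small
\bibitem{ADKLS} A.~Agarwal, M.~Dud\'ik, S.~Kale, J.~Langford and R.~Schapire. Contextual bandit learning with predictable rewards. AISTATS, 2012.
\bibitem{ILTCB} A.~Agarwal, D.~Hsu, S.~Kale, J.~Langford, L.~Li and R.~Schapire. Taming the monster: a fast and simple algorithm for contextual bandits. ICML, 2014.
\bibitem{Corral} A.~Agarwal, H.~Luo, B.~Neyshabur and R.~Schapire. Corralling a band of bandit algorithms. COLT, 2017.
\bibitem{AD14} S.~Agrawal and N.~Devanur. Bandits with concave rewards and convex knapsacks. EC, 2014.
\bibitem{AD15} S.~Agrawal and N.~Devanur. Fast algorithms for online stochastic convex programming. SODA, 2015.
\bibitem{ADL} S.~Agrawal, N.~Devanur and L.~Li. An efficient algorithm for contextual bandits with knapsacks, and an extension to concave objectives. COLT, 2016. arXiv:1506.03374.
\bibitem{ABCH} N.~Alon, S.~Ben-David, N.~Cesa-Bianchi and D.~Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. \emph{J.~ACM}, 1997.
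\bibitem{AFKT} H.~Asi, V.~Feldman, T.~Koren and K.~Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. ICML, 2021.
\bibitem{Exp4} P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J.~Comput.}, 2002.
\bibitem{BwK} A.~Badanidiyuru, R.~Kleinberg and A.~Slivkins. Bandits with knapsacks. FOCS, 2013.
\bibitem{RCB} A.~Badanidiyuru, J.~Langford and A.~Slivkins. Resourceful contextual bandits. COLT, 2014.
\bibitem{BH} K.~Banihashem and M.~Hajiaghayi. Near-optimal regret for oracle-efficient adversarial contextual bandits. arXiv:2611.17109, 2026.
\bibitem{Blanchard} M.~Blanchard. Agnostic smoothed online learning. STOC, 2025.
\bibitem{BDGR} A.~Block, Y.~Dagan, N.~Golowich and A.~Rakhlin. Smoothed online learning is as easy as statistical learning. COLT, 2022.
\bibitem{BW} O.~Bousquet and M.~Warmuth. Tracking a small set of experts by mixing past posteriors. \emph{JMLR}, 2002.
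\bibitem{BCB} S.~Bubeck and N.~Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. \emph{Found.\ Trends Mach.\ Learn.}, 2012.
\bibitem{Do} V.~Do, E.~Dohmatob, M.~Pirotta, A.~Lazaric and N.~Usunier. Contextual bandits with concave rewards, and an application to fair ranking. ICLR, 2023.
\bibitem{Giles} M.~Giles. Multilevel Monte Carlo path simulation. \emph{Oper.\ Res.}, 2008.
\bibitem{HJZ} N.~Haghtalab, M.~Jordan and E.~Zhao. On-demand sampling: learning optimally from multiple distributions. NeurIPS, 2022.
\bibitem{HRS} N.~Haghtalab, T.~Roughgarden and A.~Shetty. Smoothed analysis with adaptive adversaries. FOCS, 2021.
\bibitem{ISSS} N.~Immorlica, K.~Sankararaman, R.~Schapire and A.~Slivkins. Adversarial bandits with knapsacks. FOCS, 2019.
\bibitem{James} R.~C.~James. Nonreflexive spaces of type 2. \emph{Israel J.~Math.}, 1978.
\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
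\bibitem{Peng} B.~Peng. The sample complexity of multi-distribution learning. COLT, 2024. arXiv:2312.04027.
\bibitem{SST} N.~Srebro, K.~Sridharan and A.~Tewari. On the universality of online mirror descent. NeurIPS, 2011.
\bibitem{Vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Zhang} Z.~Zhang, W.~Zhan, Y.~Chen, S.~Du and J.~Lee. Optimal multi-distribution learning. COLT, 2024. arXiv:2312.05134.
\end{thebibliography}

\appendix
\begin{center}{\bf\large Appendix}\end{center}

\section{Concentration Inequalities}\label{app:conc}

We use three standard facts \cite[Chapters 4 and 6]{LT}. For independent bounded random vectors $Y_t$, symmetrization and desymmetrization give
\[
\E\Big\|\sum_t(Y_t-\E Y_t)\Big\|\le2\,\E\Big\|\sum_t\sigma_tY_t\Big\|,\qquad
\E\Big\|\sum_t\sigma_t(Y_t-\E Y_t)\Big\|\le2\,\E\Big\|\sum_t(Y_t-\E Y_t)\Big\|.
\]
The contraction principle says that $\E\|\sum_k\sigma_kw_ku_k\|$ is nondecreasing in each $|w_k|$.

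\begin{proof}[Proof of Lemma~\ref{lem:type}]
Assume $\|w\|_2=1$, and let $p_k:=\frac12(w_k^2+\frac1m)$. Draw indices $I_1,\dots,I_T$ independently from $p$, and let $G_k:=\sum_t\sigma_t\mathbf 1\{I_t=k\}$. Then $\E G_k^2=Tp_k\ge\frac12$, and $\E G_k^4\le Tp_k+3(Tp_k)^2\le5(Tp_k)^2$. By H\"older's inequality,
\[
\E|G_k|\ge\frac{(\E G_k^2)^{3/2}}{(\E G_k^4)^{1/2}}\ge\sqrt{Tp_k/5}\ge|w_k|\sqrt{T/10}.
\]
The law of $(G_k)_k$ is unchanged when any coordinates are negated. So, with fresh signs $\sigma'_k$, Jensen's inequality and contraction give
\[
\E\Big\|\sum_kG_ku_k\Big\|=\E\Big\|\sum_k\sigma'_k|G_k|u_k\Big\|\ge\sqrt{T/10}\ \E\Big\|\sum_k\sigma'_kw_ku_k\Big\|.
\]
On the other hand, $\sum_kG_ku_k=\sum_t\sigma_tu_{I_t}$. Subtracting the mean of $u_{I_t}$ from each term changes the expected norm by at most $\sqrt T$. By desymmetrization, the expected norm is therefore at most $2T\kappa_T+\sqrt T\le3T\kappa$. The lemma follows because $3\sqrt{10}\le10$.
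\end{proof}

Lemma~\ref{lem:mart} is a version of the uniform laws for smoothed adversaries in \cite{HRS,BDGR}. We include a proof of the form we need. Points $u_1,\dots,u_m$ are \emph{$\epsilon$-shattered} by a class of functions if there are numbers $s_k$ such that, for every sign vector $\sigma$, some function $\psi$ in the class has $\sigma_k(\psi(u_k)-s_k)\ge\epsilon$ for all $k$.

\begin{lemma}[Alon, Ben-David, Cesa-Bianchi and Haussler \cite{ABCH}]\label{lem:abch}
There is a universal constant $c\in(0,1)$ with the following property. Let $\epsilon\in(0,1]$ and $m\ge1$. Suppose a class of $[-1,1]$-valued functions on $N$ points does not $c\epsilon$-shatter more than $m$ points. Then it has an $\epsilon$-net in the supremum norm whose size has logarithm $O(m\ln^2(2N/\epsilon))$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mart}]
\emph{Step 1: $\cD$ is supported on at most $T^2$ samples.} Then at most $KT^2$ outcomes can occur. View the dual unit ball as a class of functions on these outcomes. If it $\epsilon$-shatters $u_1,\dots,u_m$ with $m\le T$, then Lemma~\ref{lem:type} gives
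\[
\epsilon m\le\E\Big\|\sum_k\sigma_ku_k\Big\|\le\tau\sqrt m .
\]
For $\epsilon>\tau/\sqrt T$ this rules out $m=T$, and so every $\epsilon$-shattered set has at most $\tau^2/\epsilon^2$ points.

We may assume $\tau/\sqrt T<c$, since otherwise the claim is trivial. Let $k^*$ be the largest integer with $c2^{-k^*}>\tau/\sqrt T$, so $k^*=O(\ln T)$. For $1\le k\le k^*$, Lemma~\ref{lem:abch} gives a $2^{-k}$-net with log-size $O(4^k\tau^2\ln^2(KT))$. For $k=0$ use the net $\{0\}$.

Write each dual vector as a sum of differences between its approximations in consecutive nets, plus a remainder of supremum norm at most $2^{-k^*}=O(\tau/\sqrt T)$. A difference $\psi$ at scale $k$ has supremum norm at most $3\cdot2^{-k}$. It defines the martingale $\sum_{s\le t}\big(\psi(v_s(a_s))-\E[\psi(v_s(a_s))\mid\text{past}]\big)$. By the maximal Azuma--Hoeffding inequality and a union bound, the expected maximum of these martingales, over $t$ and over all differences at scale $k$, is
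\[
O\Big(2^{-k}\sqrt{T\cdot4^k\tau^2\ln^2(KT)}\Big)=O\big(\tau\sqrt T\ln(KT)\big).
\]
The remainders contribute $O(\tau\sqrt T)$. Summing over $k$ proves the claim in this case, since $\tau\sqrt T=10T\kappa$.

\emph{Step 2: general $\cD$.} Draw a pool of $T^2$ independent samples from $\cD$. Run the algorithm, with its own randomness unchanged, on $T$ entries chosen from the pool uniformly with replacement. Keep $\Xi_t$ defined in terms of the true $V$. With probability at least $\frac12$ no entry is chosen twice, and given this event the run has its original law. So it suffices to bound $\E\max_t\|\Xi_t\|$ in the new experiment.

Let $V'$ be the analogue of $V$ for the uniform distribution on the pool. Step 1, applied conditionally on the pool, gives the desired bound with $V'$ in place of $V$. It remains to bound $\sum_t\E\|V'(\tilde P_t)-V(\tilde P_t)\|$.

Condition on the indices and entries chosen before round $t$, and on the algorithm's randomness so far. This fixes $\tilde P_t$, and the unused entries remain i.i.d. An unused entry $(x,v)$ contributes $\sum_a\tilde P_t(a|x)v(a)$ to $T^2V'(\tilde P_t)$. This vector is a conditional expectation of a $\cU$-valued variable with mean $V(\tilde P_t)$. By Jensen's inequality, the centered sum of these contributions has expected norm at most that of a centered sum of $T^2$ i.i.d.\ $\cU$-valued variables. Splitting the latter into $T$ groups bounds it by $T^2\kappa$. The used entries add at most $2T$. Hence $\E\|V'(\tilde P_t)-V(\tilde P_t)\|\le\kappa+2/T$, and the sum over $t$ is $O(T\kappa)$.
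\end{proof}

\section{Implementation details: an AMO-based scalar learner (Proof of Theorem~\ref{thm:oracle})}\label{app:oracle}

Banihashem and Hajiaghayi \cite{BH} state their regret bound for loss functions fixed in advance. Our rewards are adaptive, so we use the one-round inequality behind their bound.

In each round their algorithm makes fresh random draws $\omega$, which include unlabeled contexts and do not depend on the current context $x$. From $\omega$ and its history it computes a distribution $q^\omega(\cdot|x)$ of full support, using $\mathrm{poly}(T,K,\ln|\Pi|)$ operations and oracle calls. Their oracle returns the optimal total cost, which one AMO call provides. The algorithm plays $a\sim q^\omega(\cdot|x)$ and sees a loss $c(x,a)\in[0,1]$. It then updates a score, initially zero, by
\[
S'(\pi)=S(\pi)-\mathbf 1\{\pi(x)=a\}\,c(x,a)\big/q^\omega(a|x).
\]

\begin{lemma}[{\cite[Theorems 2 and 11, and the proof of Lemma 4]{BH}}]\label{lem:bh}
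There are a function $R$ of the score and a number $U=O(\sqrt{KT\ln(2|\Pi|)}\ln(KT))$ such that $R(0)\le U$ and $R(S)\ge\max_\pi S(\pi)$ for all $S$. Moreover, for every history and every fixed current loss function $c$,
\[
\E_{\omega,x,a}\big[c(x,a)+R(S')-R(S)\big]\le U/T .
\]
\end{lemma}

We apply this with the whole sample $\xi=(x,v)$ in the role of the context. Their algorithm uses a context only through the actions that policies take on it. It therefore needs only the $x$ part of both real and auxiliary samples.

Suppose each loss function $c_s$ is chosen from the past, before that round's $\omega$ and $\xi_s$ are drawn. Then the expected increment of $S(\pi)$ in round $s$ is $-\E c_s(\xi_s,\pi(x_s))$. Summing Lemma~\ref{lem:bh} over the first $N\le T$ rounds gives, for every $\pi$,
\begin{equation}\label{eq:bh}
\E\sum_{s=1}^N\big(c_s(\xi_s,a_s)-c_s(\xi_s,\pi(x_s))\big)\le2U .
\end{equation}

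The policy played is $\bar Q_s:=\E_\omega q^\omega$, which we cannot evaluate exactly. We announce instead the average $Q_s$ of $q^{\omega}$ over $KT^2$ independent stored copies of $\omega$. This policy can be evaluated at any context, at any later time, with polynomial resources. Once the reward function $g_s$ is determined, we play the round with a fresh $\omega$ and the loss $c_s=(1-g_s)/2$. The variance of $q^\omega(a|x)$ is at most $\bar Q_s(a|x)$, so
\[
\E\|Q_s-\bar Q_s\|_1\le\E\sum_a\sqrt{\bar Q_s(a|x)/(KT^2)}\le1/T .
\]
With \eqref{eq:bh}, this shows that the announced policies satisfy \eqref{eq:learner} with $\rho=4U+1$.

Lemma~\ref{lem:stage} uses the learner only through \eqref{eq:learner}. In Lemma~\ref{lem:rounds}, playing $\bar Q_s$ in place of $Q_s$ adds at most $1$ to the expected total. Lemma~\ref{lem:mart} holds for any algorithm, with the unlabeled contexts counted as part of its randomness. The regret bound follows as in Theorem~\ref{thm:main}, and the resource bounds follow from Section~\ref{sec:comp}. \qed

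\section{The lower bound (Proof of Theorem~\ref{thm:lower})}

It suffices to prove each of the two terms separately.

For the second term, fix any distribution $\nu$ on $\cU$, with mean $\bar u$. Let all actions yield the same draw from $\nu$, and let $f(v)=-\|v-\bar u\|$. Then $\OPT=0$ for any policy set, and every algorithm has expected average regret $\E\|\frac1T\sum_tu_t-\bar u\|$. The supremum over $\nu$ is $\kappa_T$.

For the first term, pick $u_0,u_1\in\cU$ with $\|u_1-u_0\|\ge\frac12$. Let $f$ be a linear functional of norm $1$ with $f(u_1-u_0)=\|u_1-u_0\|$. Instances with outcomes in $\{u_0,u_1\}$ are scalar contextual bandits with binary rewards, with the regret scaled by at least $\frac12$. Take $\lfloor\ln N/\ln K\rfloor$ equally likely contexts, and let $\Pi$ consist of all maps from these contexts to actions. On this policy set, every algorithm has expected total regret $\Omega(\sqrt{KT\ln N/\ln K})$ for some Bernoulli rewards \cite[Section 5]{ADKLS}. \qed

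\end{document}
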